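# A sharp threshold for hierarchical variational Bayesian inversion with $\ell^r$ priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational Bayesian method that determines the solution, the regularization parameter and the noise level of a linear inverse problem with Gaussian white noise. The prior is $\exp(-\lambda\|Lx\|_r^r)$, $1\le r<2$, and it is treated by the usual quadratic majorization. We show that the reliability of the method over all matrices has a sharp threshold. The threshold is $r=4/3$ if the noise level is known. It is $r=4/(3-\vartheta)$ if the noise level is estimated and the ratio of unknowns to data is at most $\vartheta<1$. Above the threshold, global minimizers of the variational functional satisfy an oracle inequality for the prediction error, with constants independent of both matrices and of all dimensions. At or below it, the inequality fails at every fixed point of a denoising problem. For $r<4/3$ and known noise level, minimizers diverge under mesh refinement for a fixed compact operator. Finally, one correction term restores the oracle inequality for every $1\le r<2$ when the Lewis weights of $L$ are bounded below. This covers the Laplace and anisotropic total variation priors.

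*Keywords:* Variational method; Hierarchical Bayesian inference; Inverse problem; Sparsity prior; Oracle inequality

## 1. Introduction

The stable solution of an inverse problem requires a regularization parameter, and a good value depends on a noise level that is often unknown. Hierarchical Bayesian models estimate both from the data. Jin and Zou [1] proposed to approximate the resulting posterior by a variational method, which reduces the computation to a sequence of Tikhonov problems. For Gaussian priors they proved convergence, with the noise level fixed at its true value and the hyper-prior tied to it.

For sparse or piecewise smooth solutions one prefers an $\ell^r$ prior with $r<2$. The penalty is then majorized by a quadratic, whose weights are optimized together with the hyper-parameters [1, Algorithm 3]. The same construction is used in sparse coding and total variation imaging [2–4]. Jin and Zou tested it at $r=1.9$, found close agreement with Markov chain Monte Carlo, and left its analysis open. The basic question is whether the parameters it selects regularize the problem.

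Existing theory mainly concerns the exact marginal likelihood. Gaussian priors are treated in [5,6], and a general framework is given in [7]. Agapiou and Savva [8] obtain adaptive rates for $\ell^r$-type priors in the direct white noise model, and Giordano and Szabó [9] treat truncated Gaussian priors in nonlinear problems. General bounds for variational posteriors, such as [10], contain the divergence of the approximation from the posterior. Here that divergence is proportional to the number $m$ of unknowns, already for $H=0$ and $L=I$. An error bound of that order holds for unregularized least squares as well.

It is known that variational bounds can bias hyper-parameters [11,12], and that mean field methods can find structure in noise [13]. The closest quantitative work appears to be that of Lee and Deb [14]. They find a transition at $m\asymp n^{2/3}$ for coordinatewise mean field estimation of a prior under random design. We are not aware of an earlier error estimate for the majorized hierarchical method, or of a threshold in the exponent.

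This paper determines exactly when the method is reliable for all matrices. Put $\vartheta=0$ if the noise level is known. If it is estimated from $n$ data, assume $m\le\vartheta n$ with $\vartheta<1$. Define
$$r_c=\frac4{3-\vartheta}.$$

* For $r>r_c$, global minimizers satisfy an oracle inequality in the prediction norm, for every forward matrix and every injective penalty matrix (Theorem 3.1).
* For $r\le r_c$, this inequality is false (Theorem 5.1). If $r<r_c$, then in a denoising problem every fixed point retains a fixed fraction of the noise.
* With known noise level, $r=1$ fails for every penalty matrix with $O(m)$ rows and a suitable forward matrix (Theorem 5.2). Every $r<4/3$ fails for a fixed compact operator (Theorem 5.3).
* A corrected functional satisfies the oracle inequality for all $1\le r<2$, provided the Lewis weights of $L$ are bounded below (Theorem 4.1).

The threshold comes from a competition. In the weak signal limit, enlarging the prior variance costs the marginal likelihood a certain amount. The data-dependent weights recover up to $2(2-r)/r$ times that amount, and the estimated noise level recovers up to a further $\vartheta$ times that amount. The main step is to show that this balance controls all matrices and all signal strengths (Proposition 3.1).

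Section 2 describes the method. Section 3 gives the error estimate, and Section 4 the correction. Section 5 contains the counterexamples, and Section 6 some closing comments. The longer proofs are in Appendix A.

## 2. Hierarchical model and variational method

Consider
$$d=Hx^\dagger+\sigma\xi,\qquad H\in\mathbb R^{n\times m},\qquad \xi\sim\mathcal N(0,I_n),$$
where $x^\dagger$ is deterministic. Let $L\in\mathbb R^{p\times m}$ have rank $m$ and nonzero rows $L_i$. For $1\le r<2$ put
$$R(x)=\sum_{i=1}^p|\langle L_i,x\rangle|^r,\qquad k=\frac{2-r}{r}\in(0,1].$$
Thus $r>r_c$ is equivalent to $2k+\vartheta<1$.

The prior is proportional to $\lambda^{m/r}e^{-\lambda R(x)}$, and $\lambda$ has a Gamma prior with shape $\alpha_0>0$ and rate $\beta_0>0$. For the noise precision $\tau$ we distinguish two settings.

**(K)** The precision is fixed at $\tau=\sigma^{-2}$. The dimensions are arbitrary, and $\vartheta=0$.

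**(U)** The precision has a Gamma prior with $\alpha_1,\beta_1>0$, or the scale invariant prior $\alpha_1=\beta_1=0$. Here $m\le\vartheta n$ with $0<\vartheta<1$.

In (K), all operations on $\tau$ below are omitted.

For $v\in(0,\infty)^p$ the penalty is majorized by
$$R_v(x)=\sum_i\Big[\frac r2v_i^{r/2-1}\langle L_i,x\rangle^2+\Big(1-\frac r2\Big)v_i^{r/2}\Big].$$
Let $a_0=\alpha_0+m/r$, $a_1=\alpha_1+n/2$ and
$$\pi_v(x,\lambda,\tau)=\lambda^{a_0-1}\tau^{a_1-1}\exp\Big(-\lambda\big(\beta_0+R_v(x)\big)-\tau\big(\beta_1+\tfrac12\|Hx-d\|^2\big)\Big).$$
The method minimizes $D=\int\mathsf q\ln(\mathsf q/\pi_v)$ over $v$ and over densities $\mathsf q=\mathsf q(x)\mathsf q(\lambda,\tau)$. Writing $\lambda,\tau$ for the means of $\mathsf q(\lambda,\tau)$, alternating minimization takes the following form. For $L=I$ it is Algorithm 3 of [1].

**Algorithm 1.** Repeat the following steps.

1. Set $\mathsf q(x)\propto\exp(-\frac\tau2\|Hx-d\|^2-\lambda R_v(x))$.
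2. Set $v_i=E_{\mathsf q}\langle L_i,x\rangle^2$.
3. Set $\lambda=a_0/b_0$ and $\tau=a_1/b_1$, where $b_0=\beta_0+E_{\mathsf q}R_v(x)$ and $b_1=\beta_1+\frac12E_{\mathsf q}\|Hx-d\|^2$.

At a fixed point we denote the parameters by $\lambda^*,\tau^*$ and the mean of the Gaussian $\mathsf q(x)$ by $x^*$. Below, $\mathbb E$ refers to the noise, and
$$\chi(a)=a-\ln(1+a)\ge0\qquad(a>-1).$$

## 3. Error analysis

### 3.1. Reduced functional and optimality conditions

We first normalize the penalty. Let $B(v)=r\sum_iv_i^{r/2-1}L_iL_i^{\rm T}$. The function $\frac12\ln\det B(v)+(1-\frac r2)\sum_iv_i^{r/2}$ is coercive and strictly convex in $\ln v$. At its minimizer $v^\circ$, with $B=B(v^\circ)$, we have $v_i^\circ=\langle L_i,B^{-1}L_i\rangle$. Define
$$\ell_i=r(v_i^\circ)^{r/2},\qquad u_i=(v_i^\circ)^{-1/2}B^{-1/2}L_i .$$
Then
$$\|u_i\|=1,\qquad \sum_i\ell_iu_iu_i^{\rm T}=I,\qquad \sum_i\ell_i=m. \tag{1}$$
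This is the change of density of Lewis [15], and the $\ell_i$ are the Lewis weights. For $L=I$ one has $\ell_i=1$ and $B=r^{2/r}I$.

Inserting $|\langle L_i,x\rangle|\le(v_i^\circ)^{1/2}\|B^{1/2}x\|$ into $\langle x,Bx\rangle$ gives
$$\|B^{1/2}x\|^r\le rR(x),\qquad\text{and hence}\qquad |\langle L_i,x\rangle|^r\le\ell_iR(x). \tag{2}$$

Now change variables by
$$\nu=\lambda^{1/r}B^{1/2}x,\qquad v_i=\lambda^{-2/r}v_i^\circ e^{2\delta_i/(2-r)},$$
and put
$$A=\tau^{1/2}\lambda^{-1/r}HB^{-1/2},\qquad \Gamma_\delta=\sum_i\ell_ie^{-\delta_i}u_iu_i^{\rm T},\qquad \kappa=\sigma\sqrt\tau,\qquad a=\kappa^2-1 .$$
Thus $A\nu=\sqrt\tau Hx$. Define
$$2J(\nu,\delta;y)=\|y-A\nu\|^2+\langle\nu,\Gamma_\delta\nu\rangle+\ln\det(A^{\rm T}A+\Gamma_\delta)+k\sum_i\ell_i(e^{\delta_i/k}-1).$$
The hyper-priors enter through
$$\Pi_0(\lambda)=\alpha_0\chi(\beta_0\lambda/\alpha_0-1),\qquad \Pi_1(\tau)=\alpha_1\chi(\beta_1\tau/\alpha_1-1),$$
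with $\Pi_1=0$ in (K) and when $\alpha_1=0$.

Let $Q=A^{\rm T}A(I+A^{\rm T}A)^{-1}$, with eigenvalues $q_j\in[0,1)$, and let $\hat q_i=\langle u_i,Qu_i\rangle$. Our measure of complexity is
$$F(\lambda,\tau)=\ln\det(I+A^{\rm T}A)-\operatorname{tr}Q=\sum_j\chi(-q_j)\ \ge\ \tfrac12\operatorname{tr}Q^2 .$$
By the Cauchy–Binet formula, $\det(A^{\rm T}A+\Gamma_\delta)$ is a polynomial in the $e^{-\delta_i}$ with nonnegative coefficients. Its logarithm is therefore convex and nonincreasing in $\delta$. The tangent plane at $\delta=0$ gives
$$\ln\det(A^{\rm T}A+\Gamma_\delta)\ge\ln\det(I+A^{\rm T}A)-\sum_i\ell_i(1-\hat q_i)\delta_i. \tag{3}$$

**Lemma 3.1.** *Fixed points of Algorithm 1 correspond to critical points of*
$$G(\delta,\lambda,\tau)=\min_\nu J(\nu,\delta;\sqrt\tau d)-n\ln\kappa-\tfrac12\|\xi\|^2+\Pi_0(\lambda)+\Pi_1(\tau).$$
*At such points $D-\min D=G-\min G$. The minima are attained almost surely.*

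**Proof.** Up to a constant and the entropy of $\mathsf q(x)$, minimizing $D$ over $\mathsf q(\lambda,\tau)$ leaves $a_0\ln b_0+a_1\ln b_1$. Up to another constant, this equals
$$\min_{\lambda,\tau}\,\{\lambda b_0-a_0\ln\lambda+\tau b_1-a_1\ln\tau\}. \tag{4}$$
Exchange the minima and minimize over $\mathsf q(x)$. The result is
$$-\ln\int e^{-\frac\tau2\|Hx-d\|^2-\lambda R_v(x)}dx+\beta_0\lambda-a_0\ln\lambda+\beta_1\tau-a_1\ln\tau .$$
Its stationarity conditions are Steps 2 and 3. Evaluating the integral in the variable $\nu$ gives $G$, up to a term independent of $(\delta,\lambda,\tau)$.

Inequality (3) with $A=0$ implies
$$2J\ge\|y-A\nu\|^2+k\sum_i\ell_i\big(e^{\delta_i/k}-1-\delta_i/k\big)\ge\|y-A\nu\|^2. \tag{5}$$
In (U), $d$ lies outside the range of $H$ almost surely. Hence $G$ is coercive in $(\delta,\ln\lambda,\ln\tau)$. □

For later use we derive the optimality conditions of $G_\mu=G+\mu F$, $\mu\ge0$. The original method has $\mu=0$.

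Let $w_j\in[0,1)$ be the eigenvalues of $A(A^{\rm T}A+\Gamma_\delta)^{-1}A^{\rm T}$, and let $y_j$ be the coordinates of $y=\sqrt\tau d$ in its eigenbasis. Keep $\delta$ fixed, replace $A$ by $\sqrt{1+s}\,A$, and replace $\tau$ by $(1+t)\tau$. This multiplies $\lambda$ by $((1+t)/(1+s))^{r/2}$, and
$$2\min_\nu J=(1+t)\sum_j\frac{y_j^2(1-w_j)}{1+sw_j}+\sum_j\ln(1+sw_j)+\text{const}. \tag{6}$$
Differentiating in $s$, $t$ and $\delta_i$ gives, at a critical point,
$$\sum_j\big[w_j-y_j^2w_j(1-w_j)\big]+2\mu\operatorname{tr}Q^2=r(\beta_0\lambda-\alpha_0), \tag{7}$$
$$\sum_jy_j^2(1-w_j)=n-r(\beta_0\lambda-\alpha_0)-2(\beta_1\tau-\alpha_1)\qquad\text{in (U)}, \tag{8}$$
$$e^{\delta_i/k}=e^{-\delta_i}\big(\langle u_i,\nu\rangle^2+\langle u_i,(A^{\rm T}A+\Gamma_\delta)^{-1}u_i\rangle\big). \tag{9}$$

Let $\xi^\perp$ be the component of $\xi$ orthogonal to the range of $H$. The left side of (8) is at least $\kappa^2\|\xi^\perp\|^2$, and $\|\xi^\perp\|^2\ge(n-m)/2$ with probability at least $1-e^{-(n-m)/16}$. On that event every critical point in (U) satisfies
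$$\kappa\le\kappa_1/2,\qquad \kappa_1^2:=8(1+2\alpha_0+2\alpha_1)/(1-\vartheta). \tag{10}$$

### 3.2. Properties of minimizers

We compare the error with the oracle quantity
$$\Omega=\inf_{x,\ \lambda>0}\Big\{\frac{\|H(x-x^\dagger)\|^2}{\sigma^2}+\lambda R(x)+F(\lambda,\sigma^{-2})+\Pi_0(\lambda)\Big\}+\Pi_1(\sigma^{-2})+\ln\Big(2+\frac{\|Hx^\dagger\|}{\sigma}\Big).$$
The infimum is the best balance of approximation error, penalty and complexity available to someone who knows $x^\dagger$ and $\sigma$.

**Theorem 3.1.** *Assume (K) or (U), and let $r_c<r<2$. There are constants $c,C>0$, depending only on $r,\vartheta,\alpha_0,\alpha_1$, with the following property. Let $z\ge1$, with $z\le n$ in (U). With probability at least $1-Ce^{-cz}$, every fixed point of Algorithm 1 satisfies*
$$\tau^*\|H(x^*-x^\dagger)\|^2+F(\lambda^*,\tau^*)+n\chi(\sigma^2\tau^*-1)\le C(\Omega+z+\Delta^*), \tag{11}$$
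*where $\Delta^*$ is the excess of its functional value over the minimum.*

*In particular, in (K), and in (U) if $\Omega+z\le n$, every global minimizer satisfies*
$$\|H(x^*-x^\dagger)\|^2\le C\sigma^2(\Omega+z),\qquad |\sigma^2\tau^*-1|\le C\sqrt{(\Omega+z)/n}.$$

No decay of singular values, incoherence, or relation between $H$ and $L$ is assumed. For polynomially ill-posed problems the theorem gives the following rates.

**Corollary 3.1.** *Let $r_c<r<2$, $L=I$, $R(x^\dagger)\le1$ and $\sigma\le1$, and fix $\alpha_0,\beta_0$. Suppose the singular values of $H$ are at most $C_Hj^{-b}$, where $b>1/4$. Put $K=\sigma^{-r/(rb+1)}$. In (U), assume $\alpha_1=\beta_1=0$ and $n\ge K$. With probability at least $1-Ce^{-cK}$, every global minimizer satisfies*
$$\|H(x^*-x^\dagger)\|^2\le C\sigma^2K .$$
*If also $b>1/2$ and all $m$ singular values are at least $j^{-b}/C_H$, then*
$$\|(H^{\rm T}H)^{s/2}(x^*-x^\dagger)\|^2\le C(\sigma^2K)^s,\qquad 0\le s\le1 .$$
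*The constants do not depend on $m,n,\sigma$.*

The first rate is minimax for $H=\operatorname{diag}(j^{-b})$ and $m\ge K$. Indeed, the unit ball of $R$ contains the vectors with $x_j=\pm\sigma j^b$ for $j\le K$ and $x_j=0$ otherwise. Under uniformly random signs, each of these coordinates has Bayes prediction risk of order $\sigma^2$.

The theorem and the corollary are proved in Appendices A.2 and A.3, using the estimates of the next subsection.

### 3.3. Comparison with a Gaussian prior

Fix $(\lambda,\tau)$ and put $\phi(y)=\min_{\nu,\delta}J(\nu,\delta;y)$. The function $J$ is jointly convex in $\nu$ and the variables $e^{\delta_i}$. For the determinant this follows from the observation preceding (3), and for the last term from $k\le1$. Convexity of this kind was established in [4]. It reduces global minimization of $G$ to a search over at most two scalars, with a convex inner problem.

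It follows that $\phi$ is the Moreau envelope of an even convex function. The optimal fit $\hat y(y)=A\nu$ is unique, $\nabla\phi=y-\hat y$, and both maps are odd and 1-Lipschitz. Moreover,
$$J(\nu,\delta;y)\ge\phi(y)+\tfrac12\|A\nu-\hat y(y)\|^2. \tag{12}$$

The next lemma separates the signal from the noise.

**Lemma 3.2.** *For every $x$, with $h=\sqrt\tau Hx$,*
$$\tfrac12\mathbb E\|\hat y(h+\kappa\xi)-h-\hat y(\kappa\xi)\|^2\le\mathbb E\phi(h+\kappa\xi)-\mathbb E\phi(\kappa\xi)\le\min\{\lambda R(x),\tfrac12\|h\|^2\}.$$

**Proof.** A convex function with 1-Lipschitz gradient satisfies
$$\tfrac12\|\nabla\phi(y+h)-\nabla\phi(y)\|^2\le\phi(y+h)-\phi(y)-\langle\nabla\phi(y),h\rangle\le\tfrac12\|h\|^2 .$$
Since $\mathbb E\nabla\phi(\kappa\xi)=0$, only the bound $\lambda R(x)$ remains.

Given $v$, put $v_i'=v_i+\langle L_i,x\rangle^2$. Comparing term by term,
$$\tfrac12\big[R_{v'}(x'+x)+R_{v'}(x'-x)\big]\le R_v(x')+R(x)\qquad\text{for all }x'.$$
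Up to a constant, $\phi(y)$ is the minimum over $v$ of
$$-\ln\int\exp\big(-\tfrac12\|y-\sqrt\tau Hx'\|^2-\lambda R_v(x')\big)\,dx'.$$
Translation of $x'$ and the Cauchy–Schwarz inequality give $\phi(y+h)+\phi(y-h)\le2\phi(y)+2\lambda R(x)$. Put $y=\kappa\xi$, take expectations, and use evenness. □

Let $P=(I+AA^{\rm T})^{-1}$. Freezing $\delta=0$ gives the Gaussian quantities
$$2\phi_0(y)=\langle y,Py\rangle+\ln\det(I+A^{\rm T}A),\qquad \hat y_0(y)=(I-P)y .$$
To bound the gain from optimizing $\delta$, define
$$M_k(s,q)=\sup_{\delta\in\mathbb R}\big\{s(e^\delta-1)+(1-q)\delta-k(e^{\delta/k}-1)\big\}\ \ge0,$$
$$\Lambda(y)=\inf_{y'}\Big\{\langle y-y',P(y-y')\rangle+\sum_i\ell_iM_k\big(g_i(y')^2,\hat q_i\big)\Big\},\qquad g_i(y')=\langle u_i,A^{\rm T}Py'\rangle .$$

**Lemma 3.3.** *We have $0\le2(\phi_0-\phi)\le\Lambda$ and $\|\hat y-\hat y_0\|^2\le4\Lambda$.*

**Proof.** Clearly $\phi\le\phi_0$. For any $y'$,
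$$\|y-A\nu\|^2=2\langle Py',y-A\nu\rangle-\|Py'\|^2+\|y-A\nu-Py'\|^2 .$$
By (1),
$$2\langle Py',A\nu\rangle\le\langle\nu,\Gamma_\delta\nu\rangle+\sum_i\ell_ie^{\delta_i}g_i^2,\qquad \|Py'\|^2+\sum_i\ell_ig_i^2=\langle y',Py'\rangle .$$
Combining these relations with (3) gives
$$2J\ge2\phi_0(y)+\|y-A\nu-Py'\|^2-\Lambda',$$
where $\Lambda'$ is the expression in braces in the definition of $\Lambda$.

At the minimizer of $J$ we obtain $2(\phi_0-\phi)\le\Lambda'$ and $\|y-\hat y-Py'\|^2\le\Lambda'$. Also $\|P(y-y')\|^2\le\Lambda'$. The triangle inequality and minimization over $y'$ finish the proof. □

The decisive quantity is the expected functional on pure noise,
$$\Psi(\lambda,\tau)=\mathbb E\phi(\kappa\xi)-\frac n2-n\ln\kappa .$$
For an exact marginal likelihood the corresponding quantity is a Kullback–Leibler divergence, hence nonnegative. After majorization it can be negative. Lemma 3.3 gives
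$$2\Psi\ge n\chi(a)-a\operatorname{tr}Q+F-\mathbb E\Lambda(\kappa\xi). \tag{13}$$

We need two scalar inequalities, proved in Appendix A.1.

**Lemma 3.4.** *Let $0\le q<1$, $a>-1$ and $\zeta\sim\mathcal N(0,1)$.*

*(i) If $k\le\frac12$ and $0\le t\le\min\{1,(1+a_+)(1-q)\}$, then*
$$\mathbb EM_k(tq\zeta^2,q)\le2k\big[\chi(-q)+a_+q^2/3\big].$$

*(ii) If $0<\theta<1$, then*
$$aq+(1-\theta)a_+q^2/3+\Big(\sqrt{(1+a)(1-q)}-1\Big)_+^2\le\chi(a)/\theta+\theta\chi(-q).$$

**Proposition 3.1.** *Let $r>r_c$. In (K), $2\Psi\ge(1-2k)F$. In (U), for every $\theta\in(\vartheta,1-2k)$ and all $\lambda,\tau$,*
$$2\Psi\ge(1-\vartheta/\theta)\,n\chi(a)+(1-2k-\theta)F .$$
*Moreover, $\mathbb E\Lambda(\kappa\xi)\le C(F+n\chi(a))$ in (K), and in (U) for $\kappa\le\kappa_1$.*

**Proof.** If $\kappa\le1$, take $y'=\kappa\xi$. If $\kappa>1$, we are in (U), so $m<n$. Along the $m$ left singular vectors of $A$, take
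$$y_j'=\min\{\kappa,(1-q_j)^{-1/2}\}\,\xi_j,$$
and on their orthogonal complement take $y'=\kappa\xi$.

In both cases the covariance of $A^{\rm T}Py'$ is bounded by $Q$ and by $\kappa^2(Q-Q^2)$. Hence $g_i(y')$ is a centered Gaussian with variance at most $\hat q_i\min\{1,\kappa^2(1-\hat q_i)\}$, and Lemma 3.4(i) applies.

For convex $f$, Jensen's inequality and (1) give $\sum_i\ell_if(\hat q_i)\le\operatorname{tr}f(Q)$. Therefore
$$\mathbb E\Lambda(\kappa\xi)\le\sum_{j=1}^m\big(\kappa\sqrt{1-q_j}-1\big)_+^2+2kF+\frac{2k}3a_+\operatorname{tr}Q^2 .$$
For $\kappa\le\kappa_1$ we have $a^2\le C\chi(a)$, which proves the last assertion. In (K), $a=0$ and the claim follows from (13). In (U), insert the bound into (13), use $2k\le1-\theta$, and apply Lemma 3.4(ii) to each $q_j$. □

## 4. Extension to all exponents

The results of Section 5 show that the functional must be changed when $r\le r_c$. It suffices to add a multiple of $F$. Steps 1 and 2 of Algorithm 1 are unaffected, and Step 3 becomes the minimization of the expression in (4) plus $\mu F(\lambda,\tau)$.

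**Theorem 4.1.** *Let $1\le r<2$, and suppose $\ell_i\ge\ell_*>0$ for all $i$. Let $\mu\ge20/\ell_*$ in (K), or $\mu\ge C_1/\ell_*$ in (U), where $C_1$ depends only on $\vartheta,\alpha_0,\alpha_1$. Then the conclusions of Theorem 3.1 and Corollary 3.1 hold for the critical points and minimizers of $G+\mu F$, without the restriction $r>r_c$. The constants now depend also on $\mu$.*

For $L=I$ we have $\ell_*=1$. Now let $L$ be the difference matrix of a graph of maximal degree $g$, with a Dirichlet condition making it injective. Applying (2) to the indicator of a vertex shows that $\ell_*=1/g$ is admissible. Thus the theorem covers anisotropic total variation, uniformly in the mesh.

The proof uses two classical results. Talagrand's inequality [16] states that $W_2^2(\varrho,\gamma)\le2\,\mathrm{KL}(\varrho\,|\,\gamma)$ for the standard Gaussian measure $\gamma$. Taking $\varrho\propto e^{-V}\gamma$, where $V\ge0$ may take the value $+\infty$, gives
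$$\mathbb E\inf_{\xi'}\{\tfrac12\|\xi-\xi'\|^2+V(\xi')\}\le-\ln\mathbb Ee^{-V(\xi)}. \tag{14}$$
Šidák's inequality [17] states that $\mathbb P(|g_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|g_i|\le t_i)$ for centered jointly Gaussian $g_i$. By integration, $\mathbb E\prod_if_i(|g_i|)\ge\prod_i\mathbb Ef_i(|g_i|)$ for nonnegative nonincreasing $f_i$.

**Proof of Theorem 4.1.** Since $k(e^{\delta/k}-1)\ge e^\delta-1$, we have for $0\le s\le\frac12$
$$M_k(s,q)\le M_1(s,q)=q-s+(1-q)\ln\frac{1-q}{1-s}\le\frac{(q-s)^2}{1-s}\le2q^2+2s^2 .$$
Let $V_i(g)=\ell_ig^4$ for $g^2\le\frac12$, and $V_i(g)=+\infty$ otherwise. The variance $s_i$ of $g_i(\kappa\xi)$ is at most $\kappa^2\hat q_i(1-\hat q_i)$. Apply (14) with $V(\xi')=\sum_iV_i(g_i(\kappa\xi'))$, then Šidák's inequality, and then Jensen's inequality conditionally on $g_i^2\le\frac12$. This gives
$$\mathbb E\Lambda(\kappa\xi)\le2\sum_i\ell_i\hat q_i^2+2\max\{1,\kappa^2\}\sum_i\Big[3\ell_is_i^2-\ln\mathbb P\big(s_i\zeta^2\le\tfrac12\big)\Big].$$

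In (K), $s_i\le\frac14$. The bound $\mathbb P(|\zeta|>t)\le t^{-4}$ shows that each logarithmic term is at most $6s_i^2$. Hence $\mathbb E\Lambda\le20\operatorname{tr}Q^2/\ell_*\le40F/\ell_*$, and (13) gives $\Psi+\mu F\ge F/2$.

In (U), for $\kappa\le\kappa_1$, the same display gives $\mathbb E\Lambda\le C_1F/\ell_*$. Young's inequality $aq\le\chi(a)+\chi(-q)$ and (13) then give
$$2(\Psi+\mu F)\ge(n-m)\chi(a)+\mu F.$$
Thus condition (A.1) below holds, and Appendices A.2 and A.3 apply. □

## 5. Examples and discussions

This section concerns the original method, $\mu=0$, with $\alpha_0,\beta_0,\alpha_1$ fixed.

### 5.1. Example 1: denoising

Let $L=I$, $H=\binom{I_m}{0}$, $x^\dagger=0$ and $\sigma\le1$. In (U), take $m=\lfloor\vartheta n\rfloor$ and $\beta_1=\alpha_1\sigma^2$, so that $\Pi_1(\sigma^{-2})=0$.

**Theorem 5.1.** *Let $1\le r\le r_c$. For all large $m$, with probability at least $0.9$, every fixed point of Algorithm 1 in this example satisfies*
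$$\|H(x^*-x^\dagger)\|^2\ge\begin{cases}c\,\sigma^2m,&r<r_c,\\ c\,\sigma^2m^{r/(2+r)},&r=r_c,\end{cases}$$
*where $c>0$ does not depend on $m$ or $\sigma$.*

For $\sigma=1$ we have $F\le Cm\lambda^{-4/r}$, so $\Omega\le Cm^{r/(4+r)}$. Hence Theorem 3.1 is false for every $r\le r_c$. If $r<r_c$ and $\sigma=m^{-1/2}$, the error stays bounded away from zero, although $\sigma^2\Omega\to0$.

**Proof.** Here $A=\sqrt\varepsilon H$ with $\varepsilon=\tau(r\lambda)^{-2/r}$. Put $Y_j=\kappa^2\xi_j^2$. For $j\le m$, equation (9) becomes
$$w_j=\varepsilon(1-w_j)^{1+k}(1+w_jY_j)^k .$$
In particular $w_j\ge c\min\{\varepsilon,1\}$. The error equals $\sigma^2\sum_jw_j^2\xi_j^2$, so it suffices to bound $\varepsilon$ from below.

We work on an event of probability at least $0.9$ on which the following hold:

* the averages of $\xi_j^2$ and $\xi_j^4$ over $j\le m$ are $1+O(m^{-1/2})$ and $3+O(m^{-1/2})$;
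* the average of $\xi_j^8$ over $j\le m$ is bounded;
* in (U), $\|\xi\|^2=n+O(\sqrt n)$ and (10) holds.

For $\varepsilon\le1$ we claim
$$w_j=\varepsilon+\varepsilon^2(kY_j-1-k)+O\big(\varepsilon^3(1+Y_j)^3\big),\qquad w_j^2=\varepsilon^2+O\big(\varepsilon^3(1+Y_j)^3\big).$$
If $\varepsilon(1+Y_j)\ge\frac14$, this follows from $w_j\le1$. Otherwise $w_j\le\varepsilon(1+w_jY_j)$ gives $w_j\le2\varepsilon$, and Taylor's formula applies.

Let $S$ denote the left side of (7). Since $\mathbb E[(k\zeta^2-1-k)(1-\zeta^2)+\zeta^2]=1-2k$,
$$S/m=-a\varepsilon+(1-2k)\varepsilon^2+O\big(\varepsilon^3+|a|\varepsilon^2+\varepsilon m^{-1/2}\big).$$
In (U), equation (8) reads $an=\sum_jw_jY_j-S+O(\sqrt n)$. For sufficiently small $\varepsilon$ it follows that $a=\vartheta\varepsilon+O(\varepsilon^2+m^{-1/2})$. This is trivially true in (K). Therefore
$$S=(1-2k-\vartheta)m\varepsilon^2+O\big(m\varepsilon^3+\sqrt m\,\varepsilon\big). \tag{15}$$
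On the other hand, (7) and $\sigma\le1$ give $S\ge c\varepsilon^{-r/2}$ for small $\varepsilon$.

If $r<r_c$, the leading coefficient in (15) is negative, so $S\le C$ for small $\varepsilon$. Hence $\varepsilon\ge c$.

If $r=r_c$, we obtain $c\varepsilon^{-r/2}\le C(m\varepsilon^3+\sqrt m\,\varepsilon)$. Hence
$$\varepsilon\ge c\min\{m^{-2/(6+r)},m^{-1/(2+r)}\}=c\,m^{-1/(2+r)}.\qquad\square$$

### 5.2. Example 2: general penalty matrices

In the remaining examples we assume (K) and $n=m$.

**Lemma 5.1.** *Let $A=\sqrt\varepsilon I$ with $\varepsilon\le1$, and put $\omega=(1+1/k-m/p)^{-1}$. Then*
$$2\Psi\le(\tfrac12-\omega)m\varepsilon^2+Cm\varepsilon^3,$$
*where $C$ depends only on $r$.*

**Proof.** Put $X_i=\langle u_i,\xi\rangle^2-1$, and let $t_i$ be $\omega\varepsilon X_i$ clipped to $[-\frac12,\frac12]$. Evaluate $J$ at $e^{-\delta_i}=1-t_i$ and $\nu=\sqrt\varepsilon\,\xi/(1+\varepsilon)$.

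Let $\Theta=\sum_i\ell_it_iu_iu_i^{\rm T}$. By (1) and Jensen's inequality, $\|\Theta\|\le\frac12$ and $\operatorname{tr}|\Theta|^j\le\sum_i\ell_i|t_i|^j$ for $j\ge1$. The trace bound holds for arbitrary coefficients $t_i$. Taylor expansion gives
$$2\mathbb E(\phi-\phi_0)\le\mathbb E\Big[-\varepsilon\sum_i\ell_it_iX_i+\frac{1+1/k}2\sum_i\ell_it_i^2-\frac12\operatorname{tr}\Theta^2\Big]+Cm\varepsilon^3 .$$
Clipping changes $t_i$ by at most $2\varepsilon^2X_i^2$, so removing it costs $O(m\varepsilon^3)$.

Now $\mathbb EX_iX_j=2\langle u_i,u_j\rangle^2$. Without clipping,
$$\mathbb E\operatorname{tr}\Theta^2\ge2\omega^2\varepsilon^2\sum_i\ell_i^2\ge2\omega^2\varepsilon^2m^2/p .$$
The expectation of the bracket is therefore at most
$$m\varepsilon^2\big[-2\omega+\omega^2(1+1/k-m/p)\big]=-\omega m\varepsilon^2.$$
Finally, $2\mathbb E\phi_0-m=F\le m\varepsilon^2/2$. □

**Lemma 5.2.** *Suppose that for each large $m$ some $\lambda$ satisfies $\Psi\le-cm$ and $\lambda R(x^\dagger)+\Pi_0(\lambda)=o(m)$. Then, with probability tending to one, every global minimizer satisfies $\|H(x^*-x^\dagger)\|^2\ge c'\sigma^2m$.*

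**Proof.** Let $h=Hx^\dagger/\sigma$ and $X=\phi(h+\xi)-\frac12\|\xi\|^2$. Lemma 3.2 gives $\mathbb EX\le-cm+o(m)$. Together with the Gaussian Poincaré inequality, it also gives
$$\operatorname{var}X\le\mathbb E\|\hat y(h+\xi)-h\|^2\le2m+4\lambda R(x^\dagger).$$
Thus, with probability tending to one, $\min G\le-cm/2$ and $\|\xi\|^2\le2m$. By (5), $\min G\ge-\|\xi\|\,\|H(x^*-x^\dagger)\|/\sigma$. □

**Theorem 5.2.** *Assume (K). Take any sequence of penalty matrices with $p\le\rho m$, where $\rho$ is fixed and $m\to\infty$. Let*
$$1\le r<\frac{2\rho+2}{2\rho+1},\qquad H=\sigma B^{1/2},\qquad R(x^\dagger)=O(1).$$
*Then $\Omega=o(m)$, but with probability tending to one every global minimizer satisfies $\|H(x^*-x^\dagger)\|^2\ge c\sigma^2m$.*

**Proof.** Here $A=\lambda^{-1/r}I$. The condition on $r$ says that $1/k<1+1/\rho$, so $\omega-\frac12$ is bounded below by a positive constant. Apply Lemmas 5.1 and 5.2 with a large fixed $\lambda$. The bound on $\Omega$ follows from $F\le m\lambda^{-4/r}$ and (2). □

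The range of $r$ always contains $1$. In particular, the total variation prior fails for a suitable forward matrix.

### 5.3. Example 3: a fixed ill-posed operator

**Theorem 5.3.** *Assume (K), $L=I$ and $1\le r<4/3$. There is $b_0(r)>1/4$ with the following property. Fix $b\in(1/4,b_0(r))$, $\sigma>0$ and any $x^\dagger\in\ell^r$. Discretize $H=\operatorname{diag}(j^{-b})$ and $x^\dagger$ by their first $m$ coordinates. Then $\Omega$ is bounded in $m$, but with probability tending to one every global minimizer satisfies*
$$\|x^*-x^\dagger\|^2\ge\|H(x^*-x^\dagger)\|^2\ge c\sigma^2m .$$

**Proof.** Since $\sum_jj^{-4b}<\infty$, $F$ is bounded in $m$ for fixed $\lambda$, and so is $\Omega$.

Choose $\lambda$ so that $A^{\rm T}A=\operatorname{diag}(\varepsilon(m/j)^{2b})$, with $\varepsilon$ fixed. Then $\lambda\asymp m^{-rb}$ and $\lambda R(x^\dagger)+\Pi_0(\lambda)=O(\ln m)$.

The functional $J$ splits over coordinates. Lemma 5.1 with $m=p=1$ has $\omega=k>\frac12$. Together with $\phi\le\phi_0$, it gives
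$$\Psi\le\sum_{j\le m}\psi\big(\varepsilon(m/j)^{2b}\big),\qquad \psi(t)=\begin{cases}-c_1t^2,&t\le t_0,\\ \frac12\ln(1+t),&t>t_0,\end{cases}$$
with $c_1,t_0>0$ depending only on $r$. With $\gamma=1/(2b)$, the sum divided by $m$ converges to
$$\gamma\varepsilon^\gamma\int_\varepsilon^\infty\psi(t)\,t^{-1-\gamma}\,dt .$$
As $\gamma\uparrow2$, the integral over $(0,t_0)$ tends to $-\infty$, while the integral over $(t_0,\infty)$ stays bounded. The limit above is therefore negative for $b$ close to $1/4$ and $\varepsilon$ small. Lemma 5.2 applies. □

For the same operators, Corollary 3.1 gives the minimax prediction rate, uniformly in $m$, when $r>4/3$. By Theorem 4.1 the corrected method does so for every $1\le r<2$.

## 6. Concluding remarks

For linear problems with Gaussian white noise and $1\le r<2$, minimizers of the majorized hierarchical functional satisfy a matrix-independent oracle inequality exactly when $r>4/(3-\vartheta)$. The exponent $1.9$ tested in [1] lies in this range whenever $m/n<17/19$. The exponent $1$ never does, but the correction of Section 4 restores the inequality for the Laplace and anisotropic total variation priors.

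Several questions remain. First, (11) controls a fixed point through its functional value. We have not shown that Algorithm 1 reaches a near minimizer from every initial guess. Second, the threshold is a worst case over matrices, and particular operators may tolerate smaller exponents. Third, the constant in Theorem 4.1 has not been optimized. Finally, we have not addressed the coverage of the variational credible sets, or nonlinear forward models.

## Appendix A. Remaining proofs

### A.1. Proof of Lemma 3.4

*(i)* Substitute $\delta=2k\delta'$ and use $e^{2k\delta'}-1\le2k(e^{\delta'}-1)$. This gives $M_k\le2kM_{1/2}$, so we may take $k=\frac12$.

Write $\bar q=1-q$ and $M(s)=M_{1/2}(s,q)$. The supremum is attained at $e^\delta=(s+\sqrt{s^2+4\bar q})/2$, and $M'=e^\delta-1$. Hence
$$M(q)=M'(q)=0,\qquad M''(q)=\frac1{1+\bar q},\qquad M'''(s)=\frac{2\bar q}{(s^2+4\bar q)^{3/2}} .$$
Since $M''''\le0$ on $[0,\infty)$,
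$$M(s)\le\frac{(s-q)^2}{2(1+\bar q)}+\frac{\bar q\,(s-q)^3}{3(1+\bar q)^3}.$$
For $0\le t\le1$,
$$\mathbb E(t\zeta^2-1)^2=3t^2-2t+1\le1+t,\qquad \mathbb E(t\zeta^2-1)^3=15t^3-9t^2+3t-1\le8t .$$
Using $t\le(1+a_+)\bar q$ and $8\bar q^2\le(1+\bar q)^3$, we obtain
$$\mathbb EM(tq\zeta^2)\le\frac{q^2}2+\frac{q^3}3+a_+q^2\Big[\frac w2+\frac83w^2(1-2w)\Big],\qquad w=\frac{\bar q}{1+\bar q}\in(0,\tfrac12].$$
The first two terms sum to at most $\chi(-q)$. The bracket is at most $\frac13$, because
$$32w^3-16w^2-3w+2=32\big(w-\tfrac25\big)^2\big(w+\tfrac3{10}\big)+\tfrac{58-55w}{125}>0 .$$

*(ii)* For $a\le0$ the left side is nonpositive. Let $a>0$, and put $x=\theta q+\theta(1-\theta)q^2/3$. Then $\theta q\le x\le q$ and
$$\theta\,\frac{dx}{d\theta}=x-\frac{\theta^2q^2}3\ge x-\frac{x^2}3.$$
Consequently
$$\theta\frac d{d\theta}\chi(-x)\ge\frac{x^2(1-x/3)}{1-x}=x^2+\frac23\sum_{j\ge3}x^j\ge2\chi(-x).$$
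Thus $\chi(-x)/\theta^2$ is nondecreasing in $\theta$, and $\chi(-x)\le\theta^2\chi(-q)$. Young's inequality $ax\le\chi(a)+\chi(-x)$ now gives
$$U(a):=\chi(a)/\theta+\theta\chi(-q)-aq-(1-\theta)aq^2/3\ge0 .$$
This proves the claim when $t:=(1+a)\bar q\le1$.

If $t\ge1$, then $a/(1+a)\ge q$, and
$$U'(a)\ge\frac a{1+a}-q=\bar q\,(1-t^{-1})\ge\bar q\,(1-t^{-1/2})=\frac d{da}(\sqrt t-1)^2 .$$
Integrating from the point where $t=1$ completes the proof. □

### A.2. Proof of Theorem 3.1

We prove (11) for the critical points of $G_\mu$ under the assumption
$$\Psi+\mu F\ge c\big(F+n\chi(a)\big),\qquad \mathbb E\Lambda(\kappa\xi)\le C\big(F+n\chi(a)\big). \tag{A.1}$$
It is required for $\kappa=1$ in (K), and for $\kappa\le\kappa_1$ in (U). Proposition 3.1 provides it for $\mu=0$ and $r>r_c$.

We write the proof for (U). In (K), take $t=0$ in Step 4, and in Step 3 omit the integral over $\tau$ and the factor $\sqrt n$.

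*Step 1: fixed parameters.* Fix $(\lambda,\tau)$ with $\kappa\le\kappa_1$. Put $h=\sqrt\tau Hx^\dagger$ and
$$e=\hat y(h+\kappa\xi)-h,\qquad X=\phi(h+\kappa\xi)-\tfrac12\|\xi\|^2-n\ln\kappa+\mu F,$$
$$V=\mathbb E\|e\|^2+F+n\chi(a).$$
By Lemma 3.3 and (A.1),
$$\mathbb E\|\hat y(\kappa\xi)\|^2\le2\kappa^2\operatorname{tr}Q^2+8\mathbb E\Lambda\le C\big(F+n\chi(a)\big).$$
The lower bound in Lemma 3.2 and (A.1) therefore give $\mathbb EX\ge cV$.

The gradient $\nabla_\xi X=a\xi-\kappa e$ is $C$-Lipschitz, and $\mathbb E\|\nabla_\xi X\|^2\le CV$. We use the Maurey–Pisier inequality [18] for functions of a standard Gaussian vector,
$$\|f-\mathbb Ef\|_{L^j}\le C\sqrt j\,\big\|\,\|\nabla f\|\,\big\|_{L^j},\qquad j\ge1.$$
Apply it to $X$, $\|\nabla_\xi X\|$ and $\|e\|$. By Markov's inequality, with probability at least $1-2e^{-j}$,
$$|X-\mathbb EX|\le C(\sqrt{jV}+j),\qquad \|e\|^2\le2V+Cj. \tag{A.2}$$

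For any $\delta$, let $\nu$ minimize $J(\cdot,\delta;\sqrt\tau d)$, and put
$$\mathcal E=\|A\nu-h\|^2+F+n\chi(a)+\Pi_0 .$$
By (12), $G_\mu\ge X+\Pi_0+\frac12\|A\nu-h-e\|^2$. Combining this with (A.2), we find constants $c_1,c_2>0$ such that
$$G_\mu\ge2c_1\mathcal E-Z(\lambda,\tau)\quad\text{for all }\delta,\qquad \mathbb Ee^{c_2Z}\le C. \tag{A.3}$$
Here one may take $Z=\big(4c_1(\|e\|^2+F+n\chi(a))-X\big)_+$.

*Step 2: an upper bound for the minimum.* Take $\tau=\sigma^{-2}$, and choose $(x,\lambda)$ within $1$ of the infimum in $\Omega$. Write $x^\dagger$ as the midpoint of $2x$ and $2(x^\dagger-x)$. Convexity of $\phi$, Lemma 3.2 and $\phi\le\phi_0$ give
$$\mathbb EX\le(\mu+\tfrac12)F+2\lambda R(x)+\sigma^{-2}\|H(x-x^\dagger)\|^2 .$$
Since $V\le C\,\mathbb EX$, (A.2) yields, with probability at least $1-2e^{-z}$,
$$\min G_\mu\le C(\Omega+z). \tag{A.4}$$

*Step 3: integration over the parameters.* We have
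$$\int e^{-c\Pi_0}\,d\ln\lambda\le C,\qquad \int e^{-cn\chi(a)}\,d\ln\tau\le Cn^{-1/2}.$$
By (A.3), Fubini's theorem and Markov's inequality, with probability at least $1-Ce^{-z}$,
$$\sqrt n\iint_{\kappa\le\kappa_1}\exp\Big(c_2\big[Z-c_1(\Pi_0+n\chi(a))\big]\Big)\,d\ln\lambda\,d\ln\tau\le e^z. \tag{A.5}$$
We now assume (10), (A.4) and (A.5). Since $z\le n$, they hold together with probability at least $1-Ce^{-cz}$.

*Step 4: a neighborhood of a critical point.* Mark the quantities at a critical point with a star, and put
$$T^2=1+\|A^*\nu^*\|^2+F^*+\Pi_0^* .$$
Keep $\delta^*$ fixed and vary $(s,t)$ as in (6), with $|s|,|t|\le\frac12$.

We have $\sum_jy_j^2w_j^2=\|A^*\nu^*\|^2$. By (8), $\sum_jy_j^2(1-w_j)\le Cn$. Hence the first term of (6) has second $s$-derivative at most $CT^2$ and, by Cauchy–Schwarz, mixed derivative of size at most $CT\sqrt n$. The logarithmic sum in (6) is concave.

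The second derivatives of $\mu F+\Pi_0$ are bounded by $CT^2$, and those of $-n\ln\kappa+\Pi_1$ by $Cn$. Since the gradient vanishes at the origin,
$$G_\mu(s,t)\le G_\mu^*+CT^2(s^2+nt^2).$$
Thus $G_\mu\le G_\mu^*+1$ on the rectangle
$$|s|\le c/T,\qquad |t|\le c/(T\sqrt n).$$

On this rectangle $\kappa\le\kappa_1$. The fit $A\nu$ has coordinates $\sqrt{1+t}\,y_jw_j(1+s)/(1+sw_j)$, so
$$\big\|A\nu-h-\sqrt{1+t}\,(A^*\nu^*-h^*)\big\|\le C|s|T\le C.$$
Each of $1+F$, $1+\Pi_0$ and $1+n\chi(a)$ changes by at most a constant factor. Therefore $\mathcal E^*\le C(1+\mathcal E)$ throughout the rectangle.

In the coordinates $(\ln\lambda,\ln\tau)$ the rectangle has area at least $c/(T^2\sqrt n)$. By (A.5), it contains a point where
$$Z-c_1(\Pi_0+n\chi(a))\le C(z+\ln T).$$
At that point (A.3) gives $c_1\mathcal E\le G_\mu^*+C(z+\ln T)$. With (A.4), we obtain
$$\mathcal E^*\le C(\Omega+z+\Delta^*+\ln T).$$
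Finally, (10) gives
$$\ln T\le C+\ln(2+\|Hx^\dagger\|/\sigma)+\ln(1+\mathcal E^*).$$
The last term can be absorbed on the left, which proves (11).

For a minimizer with $\Omega+z\le n$, (11) bounds $\chi(\sigma^2\tau^*-1)$. Hence $\sigma^2\tau^*$ is bounded above and below, and the remaining assertions follow. □

### A.3. Proof of Corollary 3.1

We again allow $\mu\ge0$. Since $\sigma^{-1}=K^{b+1/r}$, at $\lambda=K$ and $\tau=\sigma^{-2}$ the eigenvalues of $A^{\rm T}A$ are at most $C(K/j)^{2b}$. An eigenvalue $t$ contributes at most $\min\{t^2,\ln(1+t)\}$ to $F$. Hence $F\le CK$ and $\Omega\le CK$. Estimate (11) with $z=K$ gives the first assertion, together with $F^*\le CK$ and $\tau^*\asymp\sigma^{-2}$.

By interpolation, the second assertion follows once we show $\|x^*\|\le C$. Let $C'$ be a large constant. If $m\le C'K$, then
$$\|x^*-x^\dagger\|\le Cm^b\sigma\sqrt K\le CK^{1/2-1/r}\le C .$$

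Suppose $m>C'K$, and let $N=(\tau^*(\lambda^*)^{-2/r})^{1/(2b)}$. The lower bound on the singular values gives $F^*\ge c\min\{\lfloor N\rfloor,m\}$. Thus $N\le CK$. It follows that $\lambda^*\ge cK$ and, since $b>\frac12$, that $\operatorname{tr}Q\le CK$.

At the minimizer put $\theta_i=e^{-\delta_i}\nu_i^2$ and
$$Y=\sum_i\theta_i=\sum_jy_j^2w_j(1-w_j).$$
Equation (9) gives $e^{\delta_i}\le(1+\theta_i)^k$. At most $Y/2$ indices have $\theta_i>2$, and the others have $e^{\delta_i}\le3$. Thus $A\Gamma_\delta^{-1}A^{\rm T}$ is bounded by $3AA^{\rm T}$ plus a positive semidefinite matrix of rank at most $Y/2$. By interlacing,
$$\sum_jw_j\le Y/2+3\operatorname{tr}Q.$$
Equation (7) now yields $Y\le C(1+\operatorname{tr}Q)\le CK$. Since $1+k=2/r$,
$$\|x^*\|^2=(r\lambda^*)^{-2/r}\sum_i\theta_ie^{\delta_i}\le\Big(\frac{1+Y}{r\lambda^*}\Big)^{2/r}\le C .\qquad\square$$
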